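# KERNEL LINEARIZATION WITHOUT COMPOUNDING: A SHARP DISTRIBUTION-FREE MULTI-STEP ERROR BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernelized Dynamics Pruning (KDP) replaces $k$ Transformer layers by a product of linear operators on $D$ features, fitted on $n$ samples. Its error bound has a statistical term of order $(D\log D/n)^{1/4}$, multiplied by a factor that can be exponential in $k$. We show that this term does not compound once the error is truncated. For a fixed feature map and any data distribution, the root mean square $k$-step error, truncated at any level $\tau$, exceeds the training error by at most $\tau\sqrt{D/n}$ plus a confidence term. This holds for all operators at once, and the constant $1$ is optimal. Consequently, the unmodified KDP predictor satisfies a bound with no additive statistical term on most inputs, and its untruncated error improves to the rate $\sqrt{D/n}$. For learned random Fourier features, the squared statistical term grows only logarithmically in $k$. For general Lipschitz feature families it grows linearly in $k$, which is unavoidable.

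## 1 INTRODUCTION

Layer pruning shortens a large language model by replacing a block of layers with a cheaper map. KDP (Anonymous) lifts the representations to $D=2m$ features of norm at most $R$, fits one operator of norm at most $B$ per layer, and multiplies the fitted operators. Theorem 1 of that paper bounds the resulting $k$-step error by

$$
S_k\sqrt{L_{\rm ERM}+CB^2R^2\sqrt{\frac{D\log(D/\delta)}{n}}},\qquad S_k=\sum_{j=0}^{k-1}B^j, \tag{1}
$$

where $L_{\rm ERM}$ is the minimal one-step training error. When $B>1$, this requires exponentially many samples in $k$, even if the training data are fitted exactly.

The same amplification appears in recent work on Koopman operators. It has been avoided there by fitting each horizon separately (Tan et al., 2026), or by assuming ergodicity and controlling the powers of the fitted operator (Inzerilli et al., 2023). Comparisons of training and test error with sharp constants are available for scalar regression with Gaussian data (Zhou et al., 2021). These results do not cover KDP, whose features are non-Gaussian and change in distribution from layer to layer. Appendix B discusses earlier work further. We ask: *does the statistical error of a composed linear predictor have to compound?*

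We show that compounding is confined to a small fraction of inputs, and that projecting the final prediction onto a ball removes its effect. Our contributions are the following.

- We prove a distribution-free $k$-step bound whose statistical term, for fixed features, depends on neither $k$ nor $B$ and has the optimal leading constant (Theorem 1). It rests on a distribution-free counterpart of Gordon's bound for the smallest singular value of a Gaussian matrix (Lemma 1).
- We account for learning the feature map. Bound (1) has no term for this, and it is false without one. For the random Fourier features of KDP, the horizon enters our term only through $\log k$ (Theorem 2).
- We give lower bounds for the approximation term, the statistical term, the untruncated error and the cost of feature learning (Theorem 3).

## 2 PRELIMINARIES & THEORETICAL ANALYSIS

### 2.1 PROBLEM SETUP & KERNELIZATION

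**Forward Pass.** An input produces a trajectory $(\mathbf h_0,\dots,\mathbf h_N)$ with an arbitrary law $P$. The training set consists of $n$ independent trajectories, for example one token from each of $n$ independent sequences.

**Norms.** For a vector-valued function $f$ of the trajectory and $\tau>0$, put

$$
\|f\|_P^2=\mathbb E\|f\|^2,\qquad \|f\|_{P,\tau}^2=\mathbb E\min\{\|f\|^2,\tau^2\},
$$

where the expectation is over a fresh trajectory. Let $\|f\|_n^2$ be the average of $\|f\|^2$ over the training set.

**Kernel Model.** The maps $\varphi_\theta$, $\theta\in\Theta$, take values in the ball of radius $R$ in $\mathbb R^D$, where $D=2m$. For operators with $\|\mathbf A_i\|_{\rm op}\le B$, and for $l\ge0$, $k\ge1$, $l+k\le N$, define

$$
\mathcal E_{k,l}=\varphi_\theta(\mathbf h_{l+k})-\mathbf A_{l+k-1}\cdots\mathbf A_l\,\varphi_\theta(\mathbf h_l),\qquad L=\max_i\|\mathcal E_{1,i}\|_n^2 .
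$$

Empirical risk minimization (ERM) minimizes $\sum_i\|\mathcal E_{1,i}\|_n^2$. Its output has $L\le L_{\rm ERM}$, whether $L_{\rm ERM}$ is read as the sum or as the largest of its one-step errors.

**Feature Families.** For an integer $p\ge0$ and $\Lambda>0$, call the family *$(p,\Lambda)$-coverable* if, for every $\eta>0$, it has an $\eta$-net in the supremum norm with at most $(1+\Lambda/\eta)^p$ elements. The case $p=0$ is a fixed feature map, such as one trained on separate data. A family that is $\lambda$-Lipschitz in $\theta$ on a ball of radius $\rho$ in $\mathbb R^p$ is $(p,2\lambda\rho)$-coverable.

### 2.2 ERROR PROPAGATION ON THE TRAINING SET

As in the analysis of KDP, the $k$-step error telescopes:

$$
\mathcal E_{k,l}=\sum_{i=l}^{l+k-1}\mathbf A_{l+k-1}\cdots\mathbf A_{i+1}\,\mathcal E_{1,i}.
$$

Bound (1) passes from the sample to the population at each step and then uses this identity, so the statistical error is multiplied by $S_k$. We use the identity on the training set, where it gives

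$$
\|\mathcal E_{k,l}\|_n\le S_k\sqrt L . \tag{2}
$$

We then pass to the population once, for the whole product. This product depends on the data, need not minimize any $k$-step loss, and can have norm $B^k$. We therefore need a comparison that holds for all matrices, regardless of their norm.

### 2.3 THEORETICAL RESULTS

We state the main bound, then the inequality behind it, then the results on Fourier features and optimality. The proofs are in Appendix C.

**Theorem 1 (Non-Compounding Linearization Error Bound).** *Let the feature family be $(p,\Lambda)$-coverable and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\theta$, all operators with $\|\mathbf A_i\|_{\rm op}\le B$, all $l,k$ and all $\tau>0$,*

$$
\|\mathcal E_{k,l}\|_{P,\tau}\le \underbrace{S_k\sqrt L}_{(a)}+\underbrace{\tau\,\frac{\sqrt D+3\sqrt\chi+4}{\sqrt n}}_{(b)}, \tag{3}
$$

*where*

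$$
\chi=\log\frac{2nN^2}{\delta}+2p\log\Big(2+\frac{2\Lambda(1+B^k)\sqrt n}{\tau}\Big).
$$

*Term (a) may be replaced by the smaller quantity $\|\mathcal E_{k,l}\|_n$.*

The accumulation factor now multiplies only the training error. For $p=0$, term (b) equals $\tau\Delta$, where

$$
\Delta=\frac{\sqrt D+3\sqrt{\log(2nN^2/\delta)}+4}{\sqrt n}
$$

involves neither $k$ nor $B$. Different choices of $\tau$ give the following guarantees.

**Corollary 1 (Three Forms of the Bound).** *Let $p=0$. On the event of Theorem 1, the following hold for all operators with $\|\mathbf A_i\|_{\rm op}\le B$ and all $l,k$.*

*(i) For every $\alpha\in(\Delta^2,1)$, a fresh trajectory satisfies, with probability at least $1-\alpha$,*

$$
\|\mathcal E_{k,l}\|\le \frac{S_k\sqrt L}{\sqrt\alpha-\Delta}.
$$

*(ii) If the final prediction is projected onto the ball of radius $R$, its root mean square error is at most $S_k\sqrt L+2R\Delta$.*

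*(iii) Without projection, $\|\mathcal E_{k,l}\|_P\le S_k\sqrt L+(1+B^k)R\Delta$.*

Theorem 1 follows from an inequality that needs no moment, boundedness or non-degeneracy assumption.

**Lemma 1 (Distribution-Free Lower Edge).** *Let $(x,y)$ have any law $P$ on $\mathbb R^D\times\mathbb R^{D'}$, take $n$ independent copies, and write $e_A=y-Ax$. For all $s,\chi>0$, with probability at least $1-2e^{-\chi}$, every matrix $A$ and every $\tau>0$ satisfy*

$$
\frac{\sqrt n}{\tau}\|e_A\|_{P,\tau}\ge s\quad\Longrightarrow\quad \frac{\sqrt n}{\tau}\|e_A\|_n\ge s-\sqrt{D+2}-3\sqrt\chi .
$$

The output dimension $D'$ does not appear. At $s=\sqrt n$, the leading terms are $\sqrt n-\sqrt D$, as for the smallest singular value of a Gaussian matrix (Gordon, 1985).

For learned features and $B>1$, the quantity $\chi$ grows like $pk\log B$. Fourier features do better because they are analytic in their parameters. Let

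$$
\varphi_\theta(\mathbf h)=m^{-1/2}\big(\cos\omega_i(\theta,\mathbf h),\ \sin\omega_i(\theta,\mathbf h)\big)_{i\le m},
$$

where each phase $\omega_i$ is affine in $\theta\in\Theta\subset\mathbb R^p$. This includes KDP, whose frequencies are linear in the square root of its diagonal factor and in its low-rank factor.

**Theorem 2 (Learned Fourier Features).** *Suppose that, almost surely, $|\omega_i(\theta,\mathbf h_l)|\le\Omega$ for all $i,l$ and $\theta\in\Theta$. There is a universal constant $C$ such that, with probability at least $1-\delta$, simultaneously for all $\theta$, all operators with $\|\mathbf A_i\|_{\rm op}\le B$, all $l,k$ and all $\tau>0$,*

$$
\|\mathcal E_{k,l}\|_{P,\tau}\le\|\mathcal E_{k,l}\|_n+C\tau\sqrt{\frac{(p+D)\log(nH)+\log(N/\delta)}{n}},
$$

*where $H=2+\Omega+\log\big(1+(1+B^k)/\tau\big)$.*

Here $B^k$ appears only inside two logarithms. We finally show which parts of Theorem 1 cannot be improved.

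**Theorem 3 (Optimality).** *Let $B\ge1$, $l=0$ and $N=k$. In (i)–(iii) the feature map is a suitable fixed one. In (ii)–(iv) the laws are such that ERM attains $L=0$, and $\mathbb E$ is over the training set.*

*(i) For every $0<\sigma\le R/S_k$, there is a law for which every ERM solution has $L=\sigma^2$ and $\|\mathcal E_{k,0}\|=S_k\sqrt L$ surely.*

*(ii) Let $\eta\in(0,1)$, $\tau=R\sqrt{\eta/24}$ and $n\ge D\ge D_0(\eta)$. For every rule predicting $\varphi(\mathbf h_k)$ from $\varphi(\mathbf h_0)$ and the training set, there is a law under which its error $e$ satisfies*

$$
\mathbb E\|e\|_{P,\tau}^2\ge(1-\eta)\tau^2D/n .
$$

*(iii) Let $n\ge D$. For every ERM rule, there is a law with*

$$
\mathbb E\|\mathcal E_{k,0}\|_P^2\ge R^2B^{2k}D/(80n).
$$

*(iv) Let $J=\min\{n,\lfloor p\log_2(1+\Lambda B^k/(2R))\rfloor\}$. There is a $(p,\Lambda)$-coverable family such that, for every ERM rule, some law has*

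$$
\mathbb E\|\mathcal E_{k,0}\|_{P,R}^2\ge R^2J/(8n).
$$

Parts (i) and (ii) show that neither the coefficient of term (a) nor that of $\sqrt D$ in term (b) can be lowered. Part (iii) shows that the factor $B^k$ in Corollary 1(iii) is necessary, so some truncation is needed to remove it. Part (iv) matches the feature-learning part of $\chi$, up to a constant factor and an additive term of order $p\log n$, whenever $J<n$.

Taking $J=n$ in (iv) gives a constant error with $L_{\rm ERM}=0$, for fixed $D,B,R,k$ and arbitrarily large $n$. Hence (1) cannot hold for arbitrary learned bounded features, and some hypothesis on $\Theta$ is required.

## 3 CONSEQUENCES FOR KERNELIZED DYNAMICS PRUNING

**Comparison with the Original Bound.** Let $p=0$, $B\ge1$ and $\Delta\le1$. ERM has $L\le R^2$, since the zero operator is admissible at each step. Also $1+B^k\le2BS_k$. Corollary 1(iii) therefore implies

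$$
\|\mathcal E_{k,l}\|_P\le S_k\big(\sqrt L+2BR\Delta\big)\le S_k\sqrt{L+8B^2R^2\Delta}.
$$

The last expression has the form (1), with $D+\log(nN/\delta)$ in place of $D\log(D/\delta)$. The gain is largest when $L$ is small, which is the regime in which pruning is useful. At $L=0$ the bounds are as follows.

| Result | Error measured | Bound |
|---|---|---|
| KDP, bound (1) | unmodified predictor | $O\big(S_kBR\,(D\log(D/\delta)/n)^{1/4}\big)$ |
| Corollary 1(iii) | unmodified predictor, root mean square | $(1+B^k)R\Delta$ |
| Corollary 1(ii) | projected predictor, root mean square | $2R\Delta$ |
| Corollary 1(i) | unmodified predictor, outside a set of probability at most $\Delta^2$ | $0$ |

**Certifying a Block.** Theorems 1 and 2 hold for all parameters at once. They therefore apply to the parameters that KDP actually computes, with its additional cosine loss and inexact optimization. The observed error $\|\mathcal E_{k,l}\|_n$ certifies a block even when $S_k\sqrt L$ is large. The block may be selected on the same data.

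## 4 CONCLUSION

For fixed features, the truncated error of a composed linear predictor exceeds its training error by at most $\tau\sqrt{D/n}$ to leading order, at every horizon and for every distribution. The approximation error can still compound, as Theorem 3(i) shows. Our lower bounds treat the terms separately, and we do not claim that Theorem 2 is optimal. All bounds concern the error in feature space, so the inverse network of KDP needs a separate analysis.

## REFERENCES

Anonymous. KDP: Simplifying representation dynamics in kernel space. Manuscript under double-blind review.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41, 2012.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9, 2005.

M. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.*, 19, 2008.

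M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 50, 1985.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

P. Inzerilli, V. Kostic, P. Novelli, K. Lounici, and M. Pontil. Consistent long-term forecasting of ergodic dynamical systems. arXiv:2312.13426, 2023.

R. Kaas and J. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34, 1980.

V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. arXiv:1312.3580, 2013.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 32, 1986.

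J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919, 2021.

H. Reeve and A. Kabán. Optimistic bounds for multi-output prediction. arXiv:2002.09769, 2020.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, 41, 2013.

W. G. Y. Tan, L. Zhou, R. Braatz, J. Drgoňa, and L. Wu. A least-squares multi-step Koopman operator for model predictive control. arXiv:2601.11901, 2026.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

P. Yaskov. Lower bounds on the smallest eigenvalue of a sample covariance matrix. arXiv:1409.6188, 2014.

L. Zhou, F. Koehler, D. Sutherland, and N. Srebro. Optimistic rates: a unifying theory for interpolation learning and regularization in linear regression. arXiv:2112.04470, 2021.

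## APPENDIX

## A PRELIMINARIES

**Relative Entropy.** For a probability density $g$ with respect to a probability measure $Q$, and for bounded $f$,

$$
\int(1-\sqrt g)^2dQ\le\int g\log g\,dQ,\qquad \int fg\,dQ\le\int g\log g\,dQ+\log\int e^fdQ. \tag{4}
$$

Let $\mu\ll Q^T$, and let $g_j$ be the conditional density of the $j$-th coordinate given the earlier ones. The chain rule states that $\mathrm{KL}(\mu\|Q^T)=\sum_jI_j$, where $I_j=\mathbb E_\mu\int g_j\log g_j\,dQ$.

If $\mu$ is exchangeable, then $I_j\le I_{j+1}$. Indeed, dropping the first coordinate from the conditioning turns $I_{j+1}$ into $I_j$, and by convexity this cannot increase it.

**Binomial Median.** A binomial variable with integer mean $n$ is at most $n$ with probability at least $1/2$ (Kaas & Buhrman, 1980).

**Sign Patterns.** If $M\ge V$, then $M$ real polynomials of degree at most $j$ in $V$ variables have at most $(8ejM/V)^V$ sign patterns in $\{-,0,+\}^M$ (Warren, 1968; Goldberg & Jerrum, 1995).

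**Relative Deviations.** Suppose a class of sets has at most $\Pi$ traces on any $2n$ points. With probability at least $1-\delta$, every set $S$ in the class satisfies

$$
P(S)-P_n(S)\le2\sqrt{P(S)\log(4\Pi/\delta)/n},
$$

where $P_n$ is the empirical measure. This inequality is due to Vapnik and Chervonenkis; see Boucheron et al. (2005, Theorem 5.1).

## B RELATED WORK

**Multi-Step Operator Learning.** Tan et al. (2026, Theorem 1) obtain a fast estimation rate for iterated one-step least squares, assuming bounded whitened features and an invariant sampling law. Their estimation term is multiplied by sums of norms of powers of the fitted matrix, and they avoid this by changing the estimator. Inzerilli et al. (2023) obtain bounds uniform in time for ergodic systems, in terms of power bounds for the true and fitted deflated operators. Theorem 1 keeps the composed estimator and assumes no stationarity, stability or conditioning.

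**Optimistic Rates and Truncation.** Bounds that improve with the training error were developed by Srebro et al. (2010), and for multiple outputs by Reeve & Kabán (2020). They carry logarithmic factors and non-sharp constants. Zhou et al. (2021) obtain the sharp constant for scalar Gaussian regression.

Truncation is classical in distribution-free regression. Györfi et al. (2002, Chapter 11) compare truncated population and empirical norms uniformly in the scalar case, losing a constant factor and a logarithm. Mourtada et al. (2021) remove the logarithm for the expected excess risk of truncated least squares. To our knowledge, Lemma 1 is the first such comparison that is distribution-free, uniform over matrices and sharp in its leading constant.

**Proof Techniques.** Tracking an inverse through rank-one updates comes from the barrier method (Batson et al., 2012; Srivastava & Vershynin, 2013; Yaskov, 2014). That method subtracts multiples of the identity. We subtract a reweighted population loss and work on a cone adapted to vector outputs.

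Estimating leverage from a uniform subsample appears in Cohen et al. (2015). The identification of a Beta law by its moments in Lemma 3 is modelled on Campi & Garatti (2008). Conditioning on an event and applying the entropy chain rule is Marton's (1986) device. Applying VC inequalities to level sets, as in the proof of Theorem 2, follows Koltchinskii & Mendelson (2013).

## C PROOF

The idea behind Lemma 1 is to keep the loss on the first part of the sample as a reserve. At each later observation we add its loss and withdraw a reweighted population loss. The balance stays positive, so the total empirical loss dominates the withdrawals. A supermartingale shows that the reweighting discards little mass.

### C.1 LEVERAGE FOR VECTOR OUTPUTS

For $z=(x,y)$, write $q_z(A)=\|y-Ax\|^2$. This function lies in the finite-dimensional vector space of functions

$$
F(A)=\operatorname{tr}(AMA^\top)+(\text{an affine function of }A),\qquad M=M^\top .
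$$

Let $\mathcal C$ be the open convex cone of those $F$ with $F(A)\ge\rho(1+\|A\|_{\rm Fr}^2)$ for some $\rho>0$ and all $A$. Each $F\in\mathcal C$ can be written as

$$
F(A)=c+\|(A-A_F)M^{1/2}\|_{\rm Fr}^2,\qquad c>0,\quad M\succ0 .
$$

Put $\lambda=x^\top M^{-1}x$ and $r=y-A_Fx$, and define

$$
\ell_F(z):=\sup_A\frac{q_z(A)}{F(A)}=\sup_{a\ge0}\frac{(\|r\|+a\sqrt\lambda)^2}{c+a^2}=\lambda+\frac{\|r\|^2}{c}.
$$

The first expression shows that $F\mapsto\ell_F(z)$ is convex, nonincreasing and homogeneous of degree $-1$. The last shows that it is smooth.

Write $\ell=\ell_F(z)$. The parameters of $F+q_z$ are

$$
M^+=M+xx^\top,\qquad A^+=A_F+\frac{r\,x^\top M^{-1}}{1+\lambda},\qquad c^+=c\,\frac{1+\ell}{1+\lambda}. \tag{5}
$$

Take a second point $z'=(x',y')$ with corresponding $\lambda',r'$, and let $b=x^\top M^{-1}x'$. The Sherman–Morrison formula gives

$$
\begin{aligned}
\ell_{F+q_z}(z')&=\lambda'-\frac{b^2}{1+\lambda}+\frac{1+\lambda}{c(1+\ell)}\Big\|r'-\frac{b\,r}{1+\lambda}\Big\|^2\\
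&=\ell_F(z')-\frac{\kappa_F(z,z')}{1+\ell_F(z)},
\end{aligned}\tag{6}
$$

where

$$
\kappa_F(z,z')=b^2+\frac{2b\langle r,r'\rangle}{c}+\frac{\|r\|^2\|r'\|^2}{c^2}\ge0 .
$$

Replace $z$ by $\sqrt\sigma z$ in (6) and let $\sigma\downarrow0$. This shows that the derivative of $F\mapsto\ell_F(z')$ in the direction $q_z$ is $-\kappa_F(z,z')$.

**Lemma 2 (Withdrawal Step).** *Let $F\in\mathcal C$ and $\varepsilon\in(0,1)$. Let $Q'$ be a probability measure, and let $\nu\le Q'$ be a measure with $\nu(z\ne0)\le\varepsilon$. Put*

$$
w(z)=\frac{1-\varepsilon}{1+\ell_F(z)},\qquad \Gamma=\int w(z)\,q_z\,d\nu(z).
$$

*Then $F-\Gamma\in\mathcal C$, and for every $z'$,*

$$
\int\ell_{F-\Gamma+q_z}(z')\,dQ'(z)\le\ell_F(z').
$$

*Proof.* We have $0\le w(z)q_z\le F$ and $q_0=0$. Hence $\Gamma$ is well defined and $G:=F-\Gamma\ge(1-\varepsilon)F$. It follows that $G\in\mathcal C$ and $\ell_G\le\ell_F/(1-\varepsilon)$, so $w\le1/(1+\ell_G)$. By convexity at $G$,

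$$
\ell_F(z')\ge\ell_G(z')-\int w(z)\kappa_G(z,z')\,d\nu(z)\ge\ell_G(z')-\int\frac{\kappa_G(z,z')}{1+\ell_G(z)}\,dQ'(z).
$$

By (6), the right side equals $\int\ell_{G+q_z}(z')\,dQ'(z)$. □

**Lemma 3 (Initial Leverage).** *Let $x,x_1,x_2,\dots$ be i.i.d. in $\mathbb R^D$, and put $G_K=\sum_{i\le K}x_ix_i^\top$. For $K\ge D$ and $\rho>0$, let $\lambda=x^\top(\rho I+G_K)^{-1}x$ and $v=\mathbb E_x[\lambda/(1+\lambda)]$. Then*

$$
\mathbb E\,e^{\beta(K+1)v}\le(1-\beta)^{-D}\qquad(0<\beta<1).
$$

*Proof.* Since $\rho>0$, adding vanishing Gaussian noise and using dominated convergence reduces the claim to the case where $x$ has a density. In that case $G_K$ is almost surely invertible. We may then set $\rho=0$, which only increases $v$.

Given $G_K$, draw independent $g,g'\sim\mathcal N(0,G_K^{-1}/2)$, and put

$$
W=\mathbb E_x\exp\big(-(g^\top x)^2-(g'^\top x)^2\big)\in[0,1].
$$

For $S\succeq0$, we have $\mathbb E_{g,g'}\exp(-g^\top Sg-g'^\top Sg')=\det G_K/\det(G_K+S)$. Therefore $\mathbb E[1-W\mid G_K]=v$, and for every integer $j\ge1$,

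$$
\mathbb EW^j=\mathbb E\frac{\det G_K}{\det G_{K+j}}=\binom KD\Big/\binom{K+j}D .
$$

For the last equality, expand both determinants by Cauchy–Binet. The $\binom{K+j}{D}$ squared minors, divided by $\det G_{K+j}$, sum to one and have equal expectations.

These are the moments of the $\mathrm{Beta}(K-D+1,D)$ law, so $1-W\sim\mathrm{Beta}(D,K-D+1)$. By Jensen's inequality,

$$
\mathbb Ev^j\le\mathbb E(1-W)^j\le\frac{D(D+1)\cdots(D+j-1)}{(K+1)^j}.
$$

Summing the exponential series proves the claim. □

### C.2 PROOF OF LEMMA 1

Put $t=s-\sqrt{D+2}-3\sqrt\chi$. We may assume $t>0$. Suppose that the failure probability exceeds $2e^{-\chi}$.

Call $(A,\tau)$ *admissible* if $\int\min\{1,q_z(A)/\tau^2\}\,dP\ge s^2/n$. Given $\rho>0$, call a finite list $(z_j)$ *bad* if some admissible pair satisfies

$$
\rho(1+\|A\|_{\rm Fr}^2)+\sum_jq_{z_j}(A)<\tau^2t^2. \tag{7}
$$

Badness is an open and symmetric condition on the list. It is preserved by deleting entries and by inserting zeros. As $\rho\downarrow0$, the event that the sample is bad increases to the failure event. Fix $\rho$ for which its probability exceeds $2e^{-\chi}$.

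**Dilution and conditioning.** Fix $\gamma\in(0,1)$. For a large integer $T$, put

$$
\varepsilon=n/T,\qquad K=\lfloor\gamma T\rfloor\ge D,\qquad Q=\varepsilon P+(1-\varepsilon)\delta_0 .
$$

A sample from $Q^T$ consists of zeros and the first $\mathrm{Bin}(T,\varepsilon)$ terms of an independent i.i.d. sequence from $P$. By the binomial median bound, it is bad with probability greater than $e^{-\chi}$.

Let $\mu$ be $Q^T$ conditioned on badness, and let $(Z_1,\dots,Z_T)\sim\mu$. This law is exchangeable and $\mathrm{KL}(\mu\|Q^T)\le\chi$. In the notation of Appendix A,

$$
\sum_jI_j\le\chi,\qquad I_{K+1}\le\frac{\chi}{T-K}. \tag{8}
$$

**The reserve.** Define

$$
F_K(A)=\rho(1+\|A\|_{\rm Fr}^2)+\sum_{j\le K}q_{Z_j}(A),\qquad u(F)=\int\frac{\ell_F}{1+\ell_F}\,dQ .
$$

For $F=F_K$, equation (5) gives $y-A^+x=r/(1+\lambda)$, and hence

$$
\frac{\ell}{1+\ell}=\frac{\lambda}{1+\lambda}+\psi(z),\qquad \psi(z)=\frac{q_z(A^+)}{c^+}\in[0,1].
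$$

Let $v$ be the $Q$-integral of the first term. The law of $(Z_1,\dots,Z_K)$ has relative entropy at most $\chi$ with respect to $Q^K$. By Lemma 3 and (4),

$$
(K+1)\,\mathbb E_\mu v\le\inf_{0<\beta<1}\frac{\chi-D\log(1-\beta)}{\beta}\le\inf_{0<\beta<1}\Big(\frac\chi\beta+\frac D{1-\beta}\Big)=(\sqrt D+\sqrt\chi)^2 .
$$

For the second term, take $z=Z_{K+1}$. Then $A^+$ and $c^+$ are symmetric functions of $Z_1,\dots,Z_{K+1}$, and $\sum_{j\le K+1}q_{Z_j}(A^+)\le c^+$. Exchangeability gives

$$
\mathbb E_\mu\int\psi\,g_{K+1}\,dQ=\mathbb E_\mu\psi(Z_{K+1})\le\frac1{K+1}.
$$

Since $1\le\sqrt{g_{K+1}}+|1-\sqrt{g_{K+1}}|$ and $\psi\le1$, Minkowski's inequality and (4) yield

$$
\Big(\mathbb E_\mu\int\psi\,dQ\Big)^{1/2}\le(K+1)^{-1/2}+\sqrt{I_{K+1}}.
$$

Combining the two terms and using (8), we obtain

$$
\mathbb E_\mu u(F_K)\le\frac{(\sqrt D+\sqrt\chi)^2+2}{K+1}+\frac{2\chi}{T-K}. \tag{9}
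$$

**The withdrawals.** For $j=K+1,\dots,T$, define

$$
w_j=\frac{1-\varepsilon}{1+\ell_{F_{j-1}}},\qquad \Gamma_j=\int w_j(z)\,q_z\min\{g_j(z),1\}\,dQ(z),\qquad F_j=F_{j-1}-\Gamma_j+q_{Z_j}.
$$

Apply Lemma 2 conditionally on the past, with $Q'=g_jQ$ and $\nu=\min\{g_j,1\}Q$. It shows that $F_j\in\mathcal C$ and that, for every $z'$,

$$
\mathbb E_\mu[\ell_{F_j}(z')\mid Z_1,\dots,Z_{j-1}]\le\ell_{F_{j-1}}(z').
$$

The function $a\mapsto a/(1+a)$ is increasing and concave. Jensen's inequality and Fubini's theorem therefore give

$$
\mathbb E_\mu u(F_j)\le\mathbb E_\mu u(F_K)\qquad(K\le j\le T). \tag{10}
$$

**The contradiction.** For $\mu$-almost every list, some admissible $(A,\tau)$ satisfies (7). The left side of (7) equals $F_T(A)+\sum_{j>K}\Gamma_j(A)$, and $F_T(A)>0$. With $f(z)=\min\{1,q_z(A)/\tau^2\}$, it follows that

$$
\sum_{j>K}\int w_jf\min\{g_j,1\}\,dQ\le t^2 .
$$

Put $X=\sum_{j>K}\int(1-\sqrt{g_j})^2dQ$. We have $w_jf\le1$ and $1\le\sqrt{\min\{g_j,1\}}+|1-\sqrt{g_j}|$. Minkowski's inequality gives

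$$
\sum_{j>K}\int w_jf\,dQ\le(t+\sqrt X)^2 .
$$

Admissibility gives $\int f\,dQ\ge s^2/T$. Also $f/(1+\ell)\ge f-\ell/(1+\ell)$ for every $\ell\ge0$. Hence

$$
(1-\varepsilon)\sum_{j>K}\Big(\frac{s^2}{T}-u(F_{j-1})\Big)\le(t+\sqrt X)^2 .
$$

This inequality no longer involves $(A,\tau)$. By (4) and (8), $\mathbb E_\mu X\le\chi$, so its right side has expectation at most $(t+\sqrt\chi)^2$. Take expectations, insert (9) and (10), and let $T\to\infty$. The result is

$$
s^2\le\frac{(t+\sqrt\chi)^2+2\chi}{1-\gamma}+\frac{(\sqrt D+\sqrt\chi)^2+2}{\gamma}.
$$

Minimizing over $\gamma$ gives

$$
s\le\sqrt{(t+\sqrt\chi)^2+2\chi}+\sqrt{(\sqrt D+\sqrt\chi)^2+2}\le t+\sqrt{D+2}+(1+\sqrt3)\sqrt\chi<s,
$$

a contradiction. □

### C.3 PROOF OF THEOREM 1 AND COROLLARY 1

**One feature map.** Fix $\theta,l,k$ and $\chi'>0$. Apply Lemma 1 to $x=\varphi_\theta(\mathbf h_l)$ and $y=\varphi_\theta(\mathbf h_{l+k})$, for each integer $1\le s\le\sqrt n$. Given the operators and $\tau$, use $s=\lfloor\sqrt n\|\mathcal E_{k,l}\|_{P,\tau}/\tau\rfloor$; the case $s=0$ is trivial. Since $\sqrt{D+2}\le\sqrt D+1$, with probability at least $1-2ne^{-\chi'}$ all operators and all $\tau$ satisfy

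$$
\|\mathcal E_{k,l}\|_{P,\tau}\le\|\mathcal E_{k,l}\|_n+\tau\frac{\sqrt D+3\sqrt{\chi'}+2}{\sqrt n}. \tag{11}
$$

For $p=0$, a union bound over the at most $N^2$ pairs $(l,k)$, followed by (2), proves the theorem.

**Learned features.** Let $p\ge1$. For each $j\ge1$, take a net at scale $\Lambda/(2^j-1)$ with at most $2^{jp}$ elements. Apply (11) to its elements and all $(l,k)$, with

$$
\chi'=\chi_j:=\log(2nN^2/\delta)+2pj\log2 .
$$

The total failure probability is at most $\delta\sum_{j\ge1}2^{-jp}\le\delta$.

Given $\theta,k,\tau$, put $\eta=\tau/((1+B^k)\sqrt n)$, and take the least $j$ with $2^j\ge1+\Lambda/\eta$. Then $2^j\le2+2\Lambda/\eta$, so $\chi_j\le\chi$. Replacing $\varphi_\theta$ by its nearest element in the $j$-th net changes $\mathcal E_{k,l}$ pointwise by at most $\tau/\sqrt n$. Each of the two norms in (11) changes by at most this amount. Together with (2), this proves (3). □

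**The corollary.** For (i), every $\tau>S_k\sqrt L/(\sqrt\alpha-\Delta)$ satisfies

$$
P(\|\mathcal E_{k,l}\|\ge\tau)^{1/2}\le\|\mathcal E_{k,l}\|_{P,\tau}/\tau\le\sqrt\alpha .
$$

Now let $\tau$ decrease to this threshold. For (ii), the target lies in the ball, so the projected prediction has error at most $\min\{\|\mathcal E_{k,l}\|,2R\}$. Take $\tau=2R$. For (iii), take $\tau=(1+B^k)R$, at which truncation has no effect. □

### C.4 PROOF OF THEOREM 2

**Polynomial features.** For an integer $j\ge\max\{1,8\Omega\}$, replace each pair $(\cos\omega,\sin\omega)$ by its Taylor polynomial of degree $j-1$. Call the result $\varphi_\theta^{(j)}$. The remainder bound for the complex exponential gives, almost surely,

$$
\|\varphi_\theta(\mathbf h_l)-\varphi^{(j)}_\theta(\mathbf h_l)\|\le\Omega^j/j!\le(e\Omega/j)^j\le e^{-j}.
$$

For fixed $j,l,k$, consider the functions

$$
f=a^\top\varphi^{(j)}_\theta(\mathbf h_{l+k})+b^\top\varphi^{(j)}_\theta(\mathbf h_l).
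$$

On each trajectory, $f$ is a polynomial of degree at most $j$ in the $V=p+2D$ variables $(\theta,a,b)$. The sets $\{f^2>1\}$ therefore have at most $(32ejn)^V$ traces on $2n$ points; this is trivial if $2n<V$. Rescaling $(a,b)$ shows that these sets include $\{|f|>t\}$ for every $t>0$.

Apply the relative deviation inequality with failure probability $\delta/(N^2j(j+1))$. With probability at least $1-\delta$, for all $j,l,k$ and all such sets $S$,

$$
P_n(S)\ge P(S)-\epsilon_j\sqrt{P(S)},\qquad \epsilon_j^2=\frac4n\Big(V\log(32ejn)+\log\frac{4N^2j(j+1)}{\delta}\Big). \tag{12}
$$

**From scalar to vector errors.** Let $E$ be $\mathcal E_{k,l}/\tau$ computed with $\varphi^{(j)}_\theta$, and put $a_0=\|E\|_{P,1}^2$. Let $g\sim\mathcal N(0,I_D)$ be independent of everything else. For each value of $g$, the function $g^\top E$ belongs to the class above.

Let $\pi(t)$ and $\pi_n(t)$ be the averages over $g$ of $P(|g^\top E|>t)$ and $P_n(|g^\top E|>t)$. By (12) and Jensen's inequality,

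$$
\pi_n\ge(\pi-\epsilon_j\sqrt\pi)_+ .
$$

The right side is nondecreasing in $\pi$. We may therefore replace $\pi(t)$ by the smaller quantity $\pi_0(t)=\Pr(\xi>t)$, where $\xi=|g_1|\min\{\|E\|,1\}$. Integrating against $2t\,dt$ gives

$$
\|E\|_n^2\ge a_0-\epsilon_j\int_0^\infty2t\sqrt{\pi_0(t)}\,dt .
$$

Since $\int_0^\infty2t(1+t^2)^{-2}dt=1$, the Cauchy–Schwarz inequality bounds the last integral by

$$
\Big(\int_0^\infty2t(1+t^2)^2\pi_0(t)\,dt\Big)^{1/2}=\big(\mathbb E[\xi^2+\xi^4+\xi^6/3]\big)^{1/2}\le3\sqrt{a_0}.
$$

It follows that $\sqrt{a_0}\le\|E\|_n+3\epsilon_j$.

**Choice of degree.** Take $j=\lceil8\Omega+\log(1+(1+B^k)\sqrt n/\tau)\rceil$. Then $\|\tau E-\mathcal E_{k,l}\|\le\tau/\sqrt n$ almost surely, so

$$
\|\mathcal E_{k,l}\|_{P,\tau}\le\|\mathcal E_{k,l}\|_n+3\tau\epsilon_j+2\tau/\sqrt n .
$$

Finally $j\le9nH$, which gives the stated bound. □

### C.5 PROOF OF THEOREM 3

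Any joint law of vectors $z_0,\dots,z_k$ in the ball of radius $R$ arises from deterministic layers and one fixed feature map. Take $\mathbf h_0=(z_0,\dots,z_k)$, let each layer shift the blocks cyclically, and let $\varphi$ project the first block onto the ball. In (i)–(iii) it therefore suffices to specify the $z_i$.

In (ii)–(iv) we bound the average error over a random choice of law, so some law attains the bound. Fix an orthonormal basis $a_1,b_1,\dots,a_m,b_m$ of $\mathbb R^D$.

**Part (i).** Take $z_i=\sigma S_ia_1$, with $S_0=0$. Since $S_{i+1}=BS_i+1$, the smallest possible residual at each step is $\sigma$, attained by $BI$. Since $z_0=0$, the $k$-step error is $\sigma S_k$.

**Part (ii).** Put $\zeta=\eta/3$ and $\alpha=(1-2\zeta)D/n$. With probability $\alpha$, let $z_0$ be uniform on the sphere of radius $R$, and otherwise let $z_0=0$. Set $z_1=\dots=z_k=Uz_0$, where the law is indexed by a Haar-distributed orthogonal matrix $U$. ERM attains $L=0$.

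All limits below are as $D\to\infty$, uniformly in $n\ge D$. By Chebyshev's inequality, with probability $1-o(1)$ at most $(1-\zeta)D$ training inputs are nonzero. On this event, the component of a fresh nonzero $z_0$ orthogonal to their span has norm at least $R\sqrt{\zeta/2}=2\tau$, with probability $1-o(1)$.

Given the training set and such a $z_0$, the target $Uz_0$ is uniform on a sphere of radius at least $2\tau$ in an affine space of dimension at least $\zeta D$. For the prediction to be within $\tau$ of the target, the angle between them at the centre of this sphere must have squared cosine at least $3/4$. This squared cosine has mean at most $1/(\zeta D)$, so the event has probability $o(1)$. The mean truncated squared error is thus at least $(1-o(1))\alpha\tau^2$, which proves (ii).

**Part (iii).** Draw independent uniform signs $s_1,\dots,s_m$. Let $z_0$ equal each of the $D$ points

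$$
RB^{-k}a_i,\qquad R(a_i+s_ib_i)/\sqrt2\qquad(i\le m)
$$

with probability $1/n$, and let $z_0=0$ otherwise. Set

$$
z_1=\frac B{\sqrt2}\sum_ia_i(a_i-s_ib_i)^\top z_0,\qquad z_{j+1}=Bz_j\quad(1\le j<k).
$$

These operators have norm $B$ and every $z_j$ lies in the ball, so ERM attains $L=0$.

Consider the event that the first point of pair $i$ is sampled and the second is not. Its probability is

$$
(1-1/n)^n-(1-2/n)^n\ge1/4-e^{-2}>1/10 .
$$

On this event, $s_i$ is still uniform given the training set, and the fitted product $\widehat M$ satisfies $\widehat Ma_i=B^ka_i/\sqrt2$. The second point has target zero. Its squared error, averaged over $s_i$, is therefore at least $R^2\|\widehat Ma_i\|^2/2=R^2B^{2k}/4$. This point has mass $1/n$. Summing over the $D/2$ pairs proves (iii).

**Part (iv).** Draw independent uniform signs $s_1,\dots,s_J$. Each input $j\le J$ has probability $1/(2n)$ and produces the states $\mathbf h_0=(0,j)$ and $\mathbf h_i=(i,s_j)$ for $1\le i\le k$. The remaining mass is on the states $\mathbf h_i=(i,0)$. For $\theta\in\{\pm1\}^J$, put

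$$
\varphi_\theta(0,j)=\theta_jRB^{-k}a_1,\qquad \varphi_\theta(i,\pm1)=\pm RB^{i-k}a_1\quad(1\le i\le k),
$$

and let $\varphi_\theta=0$ elsewhere.

This family has diameter at most $2RB^{-k}$, and it has $2^J\le(1+\Lambda B^k/(2R))^p$ elements. It is therefore $(p,\Lambda)$-coverable. The choice $\theta=s$ and $\mathbf A_i=BI$ gives $L=0$.

Input $j$ is absent from the training set with probability at least $1/2$. In that case its prediction is independent of its target $s_jRa_1$, so the error is at least $R$ with probability at least $1/2$. Summing over $j$ gives $R^2J/(8n)$. □
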